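# A Short Proof of Local Efficiency in Double Single Index Models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** In the double single index model, an index of a multivariate response depends on the covariates only through an index of the covariates. Chen & Ma (2017) showed that a kernel estimator of the two indices is asymptotically normal under misspecified working models and efficient under correct ones. We give a short, self-contained proof of these conclusions under our own explicit regularity conditions. The main ones are bounded covariates, upper and lower bounds on the index density, bounded conditional second moments, local identifiability, a Lipschitz kernel, $nh^2\to\infty$ and negligible smoothing bias. The proof rests on the fact that replacing one observation changes the estimating function by order $1/n$ and its slope by order $1/(nh)$. An example shows that the bias condition cannot be dropped.

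*Key words:* bounded differences, estimating equations, semiparametric efficiency, single index models, symmetrization

## 1. Introduction

Many semiparametric estimators solve an equation containing a kernel regression on a linear index. When the index is itself being estimated, the smoother moves with the parameter, and most of the asymptotic analysis goes into controlling this movement.

Specifically, let $X\in\mathbb R^p$ be a covariate and $Y\in\mathbb R^q$ a response. The double single index model of Chen & Ma (2017) assumes that, for some $\alpha$ and $\beta$,

$$\alpha^{\rm T}Y\ \text{ and }\ X\ \text{ are independent given }\ \beta^{\rm T}X. \tag{1}$$

Building on Ma & Zhu (2012, 2013), they proposed a simple estimator and a locally efficient one. Their main result, Theorem 2, gives the normal limit of the latter and its efficiency when the working models are correct. Their Theorem 1 treats the simple estimator.

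There are two established routes to such results. One expands the estimating equation in the parameter and shows that its Jacobian converges, using uniform rates for kernel estimators and their derivatives (Ichimura, 1993; Newey & McFadden, 1994). The other splits the equation into degenerate U-processes and applies the maximal inequalities of Nolan & Pollard (1987) or Sherman (1994). Song (2013) and Maistre & Patilea (2014) use U-processes for related single index statistics. Song's result, for example, assumes a twice differentiable kernel, four conditional moments and a bandwidth with $nh^4\to\infty$.

Our proof has three ingredients. First, at a fixed parameter value, the estimating function is close to a sample mean by a second moment calculation. Second, replacing one observation changes the function by order $1/n$ and its slope by order $1/(nh)$. Third, randomly exchanging observations with an independent sample turns these two bounds into uniformity in the parameter. The resulting expansion gives existence, consistency and normality for both estimators. It needs no uniform rate for a regression estimator or its derivative, no limit for the sample Jacobian and no U-process inequality.

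The tools are familiar. The fixed parameter calculation is the projection argument of Hoeffding (1948), as used by Powell *et al.* (1989) and Newey & McFadden (1994). The denominators are handled as in Nadaraya (1965). The second sample comes from Vapnik & Chervonenkis (1971), and we use it as in Pollard (1984). Closest to our argument are Maurer (2015) and Maurer & Pontil (2019), who symmetrize nonlinear statistics, and Chen *et al.* (2022), who derive stochastic equicontinuity from stability under replacement of one observation. The estimators and the efficient score are due to Chen & Ma. Our contribution is the short route from these tools to their theorems.

The conditions and proofs of Chen & Ma are in a supplement that was not available to us. We prove every conclusion of their two theorems under the conditions in Appendix A.1, but we cannot certify that their list implies ours. The comparison of methods above refers to the two established routes.

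## 2. Methodology

Fix the last components of $\alpha$ and $\beta$ at one, and collect the others in $\gamma\in\mathbb R^d$, $d=p+q-2$, with true value $\gamma_0$. The data $O_1,\dots,O_n$ are independent copies of $O=(X,Y)$. Write $Z=\alpha^{\rm T}Y$ and $T=\beta^{\rm T}X$ for the indices at the current $\gamma$, and $z,t$ for their values at $o=(x,y)$. A subscript $r$ removes the last component of a vector. Under (1), the density of $O$ is $p_{\gamma_0}$, where

$$p_\gamma(o)=\eta_1(x)\,\eta_2(z,t)\,\eta_3(y_r,z,x).$$

Here $\eta_1,\eta_2,\eta_3$ are the unknown densities of $X$, of $Z$ given $T$, and of $Y_r$ given $(Z,X)$. Expectations are taken under the true law. With $K_h(\cdot)=K(\cdot/h)/h$, the Nadaraya–Watson weights are $W_{ij}=K_h(T_i-T_j)/\sum_kK_h(T_i-T_k)$.

For the simple estimator, choose functions $g(z,t)$ and $a(x)$ whose product lies in $\mathbb R^d$. Let $m_g(t)$ and $m_a(t)$ be their means given $T=t$. The estimating function is $S(o;\gamma)=\{g(z,t)-m_g(t)\}\{a(x)-m_a(t)\}$, with sample version

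$$\widehat\Psi(\gamma)=\frac1n\sum_i\Big\{g(Z_i,T_i)-\sum_jW_{ij}\,g(Z_j,T_j)\Big\}\Big\{a(X_i)-\sum_jW_{ij}\,a(X_j)\Big\}. \tag{2}$$

Because the model is only locally identifiable, the equation is solved in a closed ball $\Gamma$ centred at $\gamma_0$. A *root* is any estimator $\widehat\gamma\in\Gamma$ with $\widehat\Psi(\widehat\gamma)=o_p(n^{-1/2})$. We write $A=-E\{\partial S(O;\gamma_0)/\partial\gamma^{\rm T}\}$ and $S^{\otimes2}=SS^{\rm T}$.

**Theorem 1.** *Under the regularity conditions R1–R6 in Appendix A.1, the function (2) has a zero in $\Gamma$ with probability tending to one. Every root is consistent and satisfies*

$$\sqrt n\,A(\widehat\gamma-\gamma_0)\to N(0,B)$$

*in distribution, where $B=E\{S(O;\gamma_0)^{\otimes2}\}$.*

For the locally efficient estimator, fix working models $\eta_2^*$ and $\eta_3^*$, and let $E^*$ denote expectation under $\eta_3^*$. Define

$$b(z,x)=E^*\left[\frac{\partial\log\{\eta_2^*(z,\beta^{\rm T}x)\,\eta_3^*(Y_r,z,x)\}}{\partial z}\,Y_r\ \Big|\ z,x\right],\qquad m_b(z,t)=E\{b(z,X)\mid T=t\}.$$

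The estimating function $S=S^*_{\rm eff}$ now has two blocks. The $\beta$ block is as above, with $g=\partial\log\eta_2^*/\partial t$ and $a(x)=x_r$. The $\alpha$ block is $b(z,x)-m_b(z,t)$, with sample version

$$\frac1n\sum_i\Big\{b(Z_i,X_i)-\sum_jW_{ij}\,b(Z_i,X_j)\Big\}. \tag{3}$$

Stacking (3) and (2) gives the function $\widehat\Psi$ in equation (4) of Chen & Ma. At $\gamma_0$, model (1) gives $m_b(Z,T)=E\{b(Z,X)\mid Z,T\}$. At other values of $\gamma$, the kernel average in (3) still estimates $m_b$, and the derivative in $A$ refers to this function. Finally, at $\gamma_0$, put

$$u^*(x,t)=\int\{b(z,x)-m_b(z,t)\}\,\eta_2(z,t)\,dz,\qquad u^*(x)=u^*(x,\beta_0^{\rm T}x),$$

extended by zeros in the $\beta$ block.

**Theorem 2.** *Under R1–R6, the stacked function $\widehat\Psi$ has a zero in $\Gamma$ with probability tending to one. Every root is consistent and satisfies*

$$\sqrt n(\widehat\gamma-\gamma_0)\to N\{0,A^{-1}B(A^{-1})^{\rm T}\},\qquad B=E\big[\{S^*_{\rm eff}(O;\gamma_0)-u^*(X)\}^{\otimes2}\big],$$

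*in distribution. If also $\eta_2^*=\eta_2$, $\eta_3^*=\eta_3$ and the likelihood is differentiable in the sense of R7, then $A=B=E(S_{\rm eff}^{\otimes2})$, where $S_{\rm eff}$ is the efficient score, and $\widehat\gamma$ is efficient.*

The bandwidth is limited from below by $nh^2\to\infty$ and from above by the bias condition R6. For a symmetric kernel and the second order smoothness stated in Appendix A.1, R6 follows from $nh^6\to0$ in Theorem 1 and from $nh^4\to0$ in Theorem 2. Higher order kernels are allowed, because $K$ need not be nonnegative.

## 3. An example

The following example shows that the conditions can be met and that R6 cannot be omitted.

Let $X$ consist of two coordinates of a uniform point on the unit sphere in $\mathbb R^3$. Let $Y_k=X_k^2+\epsilon_k$, $k=1,2$, with independent standard normal errors. Then (1) holds with $\alpha_0=\beta_0=(0,1)^{\rm T}$. Take the correct working models, so that $g=2t(z-t^2)$ and $b=\{(\beta^{\rm T}x)^2-z\}x_1^2$. Assume R1, with $K$ a symmetric density of variance $\mu_2$.

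For every $\beta$, the index $T$ is uniform on $[-|\beta|,|\beta|]$. The functions $m_g,m_a,m_b$ are polynomials with coefficients smooth in $\gamma$. At $\gamma_0$,

$$m_b(z,t)=\tfrac12(t^2-z)(1-t^2),\qquad S^*_{\rm eff}=\epsilon_2\big(\tfrac12(1-X_2^2)-X_1^2,\ 2X_1X_2\big)^{\rm T}.$$

The calculation in Appendix A.4 gives $A=B$, and this matrix is diagonal with positive diagonal entries. Thus R2–R5 and R7 hold on a small fixed ball, with $L(o)=C(1+|y|)$. Theorem 2 applies when $nh^4\to0$.

Now consider the smoothing error $e_b$ defined in R6. When $|t|\le|\beta|-h$, Taylor's formula gives $e_b=\frac12\mu_2h^2\partial_t^2m_b+O(h^3L)$. The two remaining strips have probability $O(h)$, and there $e_b=\theta(t)\partial_tm_b+O(h^2L)$ with $|\theta(t)|\le h$. Moreover,

$$E(\partial_tm_b\mid T)=T(1-T^2)+O(|\gamma-\gamma_0|),\qquad E(\partial_t^2m_b\mid T)=1-5T^2+O(|\gamma-\gamma_0|).$$

The first of these is $O(h+|\gamma-\gamma_0|)$ on the strips. Hence the bias of the $\alpha$ block is

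$$-E\{e_b(Z,T)\}=\mu_2h^2/3+O(h^3+h^2|\gamma-\gamma_0|).$$

If $nh^4\to\infty$, Proposition 1 below shows that this block of $\sqrt n\,\widehat\Psi$ diverges in probability, uniformly on every ball of radius $O(n^{-1/2})$ about $\gamma_0$. No root is then root-$n$ consistent. In particular, the choice $h=n^{-1/5}$, which Chen & Ma suggest for implementation, is too large here with a second order kernel.

## 4. Discussion

The main stochastic step is Proposition 1, which uses neither model (1) nor any smoothness of the regression functions. It also makes the role of the bias $\delta_n$ exact. Under R1–R5, the proofs below show that every root-$n$ consistent root satisfies

$$A(\widehat\gamma-\gamma_0)=\frac1n\sum_i\phi(O_i)+\delta_n(\widehat\gamma)+o_p(n^{-1/2}),$$

with $\phi=S$ in Theorem 1 and $\phi=S^*_{\rm eff}-u^*$ in Theorem 2. Such a root therefore has influence function $A^{-1}\phi$ if and only if $\delta_n(\widehat\gamma)=o_p(n^{-1/2})$.

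The most restrictive assumption is the lower bound on the index density. Chen & Ma also impose such a bound, in their condition C3. It excludes normal covariates, for instance, and we have not removed it.

## Appendix

### A.1. Regularity conditions

The radius of $\Gamma$ is fixed, or tends to zero more slowly than $n^{-1/2}$. Positive constants $c$ and $C$ do not depend on $n$ or on $\gamma\in\Gamma$, and $C$ may change from line to line. Put $\rho(\gamma)=n^{-1/2}+|\gamma-\gamma_0|$. Conditions involving $b$ or $u^*$ concern Theorem 2 only.

**R1.** $K$ is Lipschitz, vanishes outside $[-1,1]$ and integrates to one. Also, $h\to0$ and $nh^2\to\infty$.

**R2.** $X$ has compact support $\mathcal X$, and $T$ has a density $f\le C$. For large $n$, $\bar f(t)=EK_h(t-T)\ge c$ on $\beta^{\rm T}\mathcal X$.

**R3.** The function $a$ is bounded. There is a function $L\ge1$ with $E\{L(O)^2\mid X\}\le C$ such that, for all $o$ and all $x'\in\mathcal X$, the maps $\gamma\mapsto g(\alpha^{\rm T}y,\beta^{\rm T}x)$ and $\gamma\mapsto b(\alpha^{\rm T}y,x')$ are bounded by $L(o)$ and Lipschitz with constant $L(o)$.

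**R4.** At $\gamma_0$, $f$ is continuous almost everywhere, and $m_g(t)$, $m_a(t)$, $m_b(z,t)$ and $u^*(x,t)$ are continuous in $t\in\beta_0^{\rm T}\mathcal X$.

**R5.** $S(O;\gamma)$ is almost surely differentiable at $\gamma_0$, with difference quotients dominated by an integrable variable, and $A$ is nonsingular. The function $\Psi(\gamma)=ES(O;\gamma)$ satisfies $|\Psi(\gamma)|\ge c|\gamma-\gamma_0|$ on $\Gamma$.

**R6.** For $m=m_g$, $m_a$ or $m_b(z,\cdot)$, denote the smoothing error $E[K_h(t-T)\{m(T)-m(t)\}]/\bar f(t)$ by $e_g(t)$, $e_a(t)$ or $e_b(z,t)$. Define the bias $\delta_n(\gamma)$ as $E\{e_g(T)e_a(T)\}$ for (2) and as $-E\{e_b(Z,T)\}$ for (3). Then $\sup_\Gamma|\delta_n|/\rho\to0$.

**R7** (for efficiency only). The score $s=(s_\alpha^{\rm T},s_\beta^{\rm T})^{\rm T}=\partial\log p_\gamma/\partial\gamma$ at $\gamma_0$ is square integrable, and

$$\int L\,\big|p_\gamma-p_{\gamma_0}-(\gamma-\gamma_0)^{\rm T}s\,p_{\gamma_0}\big|=o(|\gamma-\gamma_0|).$$

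Model (1) gives $\Psi(\gamma_0)=0$, so the first part of R5 yields

$$\Psi(\gamma)=-A(\gamma-\gamma_0)+o(|\gamma-\gamma_0|). \tag{4}$$

The second part of R5 therefore holds on every sufficiently small ball. It also holds on any fixed ball where $\Psi$ is continuous and has no other zero.

For a symmetric $K\ge0$, the lower bound in R2 holds when $T$ is supported on an interval of length at least $2h$ on which $f\ge2c$. If the bound is known only at $\gamma_0$, it extends with a smaller constant to a ball of radius proportional to $h$, because $\gamma\mapsto\bar f(\beta^{\rm T}x)$ has Lipschitz constant $C/h$. This radius is admissible by R1.

To verify R6, suppose that $K$ is symmetric and that, uniformly on $\Gamma$, the support of $T$ is an interval on which $f$ is Lipschitz. Suppose also that the first two $t$-derivatives of $m_g$ and $m_a$ are bounded by $C$, and those of $m_b$ by $CL$. By Taylor's formula, $e_g$, $e_a$ and $e_b/L$ are $O(h^2)$ at distance more than $h$ from the endpoints. On the remaining set, which has probability $O(h)$, they are $O(h)$. Hence $\delta_n=O(h^3)$ for (2) and $\delta_n=O(h^2)$ for (3), which gives the bandwidth ranges in Section 2.

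More generally, suppose that the smoothing errors are $O(h^\nu)$ in $L^2$, uniformly on $\Gamma$. This is the usual rate for a kernel of order $\nu$ without boundary effects. Then $nh^{4\nu}\to0$ suffices for R6 in Theorem 1, and $nh^{2\nu}\to0$ suffices in Theorem 2.

### A.2. A uniform expansion

Write $P_n$ for the sample mean and $P$ for the expectation. We use three textbook inequalities.

**(F1)** If $PL^2<\infty$, then $\sup_H|(P_n-P)\{L\,1(x\in H)\}|=O_p(n^{-1/2})$, where $H$ ranges over half-spaces (van der Vaart & Wellner, 1996, Theorems 2.6.7 and 2.14.1).

**(F2)** If a function $V$ of independent variables changes by at most $c_k$ when the $k$th variable changes, then ${\rm pr}(|V-EV|>\epsilon)\le2\exp(-2\epsilon^2/\sum_kc_k^2)$ (McDiarmid, 1989).

**(F3)** Let $V$ be a continuous process on a ball in $\mathbb R^d$ with centre $\gamma_0$ and radius $r$. If ${\rm pr}\{|V(\gamma)-V(\gamma')|>\epsilon\}\le2\exp\{-\epsilon^2/(\sigma^2|\gamma-\gamma'|)\}$ for all $\gamma,\gamma'$ and $\epsilon>0$, then $E\sup|V(\gamma)-V(\gamma_0)|\le C_d\,\sigma r^{1/2}$. This is Dudley's bound (van der Vaart & Wellner, 1996, Corollary 2.2.8).

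Because the weights sum to one, every coordinate of (2) or (3) is a finite sum of scalar statistics

$$\frac1n\sum_i\frac{N_iM_i}{D_i^2},\qquad (N_i,M_i,D_i)=\frac1n\sum_jK_h(T_i-T_j)\,\big(v(O_i,O_j),\,w(O_i,O_j),\,1\big).$$

For (2), $v(o,o')$ and $w(o,o')$ are entries of $g(z,t)-g(z',t')$ and $a(x)-a(x')$. For (3), $v$ is an entry of $b(z,x)-b(z,x')$ and $w=1$. It suffices to treat one such statistic.

Let $\bar v(o)=E\{K_h(t-T)v(o,O)\}/\bar f(t)$, define $\bar w$ in the same way, and put

$$\kappa(o,o')=\frac{K_h(t-t')}{\bar f(t)}\Big[\bar w(o)\{v(o,o')-\bar v(o)\}+\bar v(o)\{w(o,o')-\bar w(o)\}\Big],$$

$$\lambda(o')=E\kappa(O,o'),\qquad \phi_\gamma=\bar v\bar w+\lambda .$$

Since $E\kappa(o,O)=0$, we have $P\lambda=0$. For (2), $\bar v=g-m_g-e_g$ and $\bar w=a-m_a-e_a$. For (3), $\bar v=b-m_b-e_b$ and $\bar w=1$. In both cases, conditioning on $T$ gives $P\phi_\gamma=\Psi(\gamma)+\delta_n(\gamma)$.

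**Proposition 1.** *Under R1–R3, $\widehat\Psi$ is continuous on $\Gamma$ with probability tending to one, and*

$$\sup_{\gamma\in\Gamma}\frac{|\widehat\Psi(\gamma)-\Psi(\gamma)-\delta_n(\gamma)-(P_n-P)\phi_{\gamma_0}|}{\rho(\gamma)}=o_p(1).$$

*Moreover, $|\phi_{\gamma_0}|\le CL$.*

*Proof.* **Step 1: the denominators.** Write $L_i=L(O_i)$. By R2 and R3, $E\{L\,1(|T-t|\le h)\}\le Ch$. A slab is a difference of two half-spaces, and $n^{-1/2}=o(h)$. So (F1) and the law of large numbers give a constant $C_0$ such that, with probability tending to one,

$$\sup_{\gamma,t}\sum_iL_i\,1(|T_i-t|\le h)\le C_0nh,\qquad \sum_iL_i^2\le C_0n. \tag{5}$$

Also, $K_h(t-T)=h^{-1}\int K'(\tau)1(T\le t-h\tau)\,d\tau$. Hence (F1) with $L=1$ gives $\sup_{\gamma,i}|D_i-\bar f(T_i)|=O_p(n^{-1/2}h^{-1})=o_p(1)$.

With probability tending to one, all pairs $(M_i,D_i)$ therefore lie in a fixed rectangle $[-C_1,C_1]\times[c/2,C_1]$. We take $C_1$ large enough that it also contains all values of $(\bar w\bar f,\bar f)$. Choose a compactly supported, twice continuously differentiable function $G$ that equals $M/D^2$ near this rectangle, and set

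$$\widetilde\Psi(\gamma)=\frac1n\sum_iN_iG_i,\qquad G_i=G(M_i,D_i).$$

This function is continuous and equals $\widehat\Psi$ throughout $\Gamma$ with probability tending to one. We work with it from now on.

**Step 2: a fixed parameter value.** Let $\partial$ denote differentiation in $\gamma$ along a line at unit speed. The functions to which we apply it are Lipschitz, so derivative bounds hold almost everywhere on the line and can be integrated. Let $\mathcal D$ stand for either the identity or $h\partial$. By R1–R3,

$$|\mathcal DK_h(t-t')|\le Ch^{-1}1(|t-t'|\le h),\qquad |\mathcal Dv|\le C\{L(o)+L(o')\},\qquad|\mathcal Dw|\le C. \tag{6}$$

The product rule and integration give $|\mathcal D\bar v|\le CL$ and $|\mathcal D\bar w|+|\mathcal D(1/\bar f)|\le C$. They then give

$$|\mathcal D\kappa(o,o')|\le Ch^{-1}1(|t-t'|\le h)\{L(o)+L(o')\},\qquad|\mathcal D\phi_\gamma|\le CL. \tag{7}$$

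Given $O_i$, the terms with $j\ne i$ in $(N_i,M_i,D_i)$ are independent, and the term $j=i$ contributes order $1/(nh)$ to each of $N_i/L_i$, $M_i$ and $D_i$. So these three variables have conditional mean squared error at most $C/(nh)$ about the values of $\bar v\bar f/L$, $\bar w\bar f$ and $\bar f$ at $O_i$.

Expand $N_iG_i$ to first order about these values. The result is $(\bar v\bar w)(O_i)+n^{-1}\sum_j\kappa(O_i,O_j)$. Because $NG(M,D)$ is linear in $N$ and $G$ has bounded derivatives, the remainder has conditional absolute mean at most $CL_i/(nh)$.

The function $\kappa_0(o,o')=\kappa(o,o')-\lambda(o')$ has mean zero in each argument. The off-diagonal terms of $n^{-2}\sum_{i,j}\kappa_0(O_i,O_j)$ are therefore uncorrelated unless they involve the same pair. By (7), their sum has second moment at most $C/(n^2h)$, and the diagonal has absolute mean at most $C/(nh)$. Consequently,

$$E|\widetilde\Psi(\gamma)-P_n\phi_\gamma|\le C/(nh). \tag{8}$$

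**Step 3: replacing one observation.** Let $\Delta$ denote the change caused by replacing $O_k$ with $O_k'$. Suppose that (5) holds with $2C_0$ both before and after the replacement. Put

$$\Lambda_k=L(O_k)+L(O_k'),\qquad \omega_i=\{1(|T_i-T_k|\le h)+1(|T_i-T_k'|\le h)\}/(nh).$$

By (5) and (6), $\mathcal DM_i$ and $\mathcal DD_i$ are bounded. For $i\ne k$, only one of their summands is replaced, so they change by at most $C\omega_i$. The same reasoning for $N_i$, and the chain rule for $G_i$, give

$$|\mathcal DN_i|\le CL_i,\qquad|\mathcal DG_i|\le C\qquad\text{for all }i,$$

$$|\Delta\mathcal DN_i|\le C(L_i+\Lambda_k)\omega_i,\qquad|\Delta\mathcal DG_i|\le C\omega_i\qquad\text{for }i\ne k.$$

By the product rule and (5),

$$|\Delta\mathcal D\widetilde\Psi|\le\frac Cn\Big\{\Lambda_k+\sum_{i\ne k}(L_i+\Lambda_k)\omega_i\Big\}\le\frac{C\Lambda_k}n.$$

Using both meanings of $\mathcal D$, we obtain

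$$\big|\Delta\{\widetilde\Psi(\gamma)-\widetilde\Psi(\gamma')\}\big|\le\frac{C\Lambda_k}n\min\Big(1,\frac{|\gamma-\gamma'|}h\Big)\le\frac{C\Lambda_k}n\Big(\frac{|\gamma-\gamma'|}h\Big)^{1/2}. \tag{9}$$

**Step 4: all parameter values.** Define

$$R(\gamma)=\{\widetilde\Psi(\gamma)-\widetilde\Psi(\gamma_0)-P(\phi_\gamma-\phi_{\gamma_0})\}/\rho(\gamma).$$

By (8) at $\gamma_0$, and since $1/(nh)=o(n^{-1/2})$, it remains to show that $\sup|R|=o_p(1)$. From (7), $|\phi_\gamma-\phi_{\gamma_0}|\le CL|\gamma-\gamma_0|/h$. Together with (8), this gives $\sup_\gamma E|R(\gamma)|\le C(nh^2)^{-1/2}\to0$.

Compute $\widetilde\Psi'$ and $R'$ from an independent sample $O_1',\dots,O_n'$. Conditioning on the first sample, and choosing a point where $|R|>2\epsilon$ if there is one, gives

$${\rm pr}(\sup|R|>2\epsilon)\ \inf_\gamma{\rm pr}\{|R'(\gamma)|\le\epsilon\}\le{\rm pr}(\sup|R-R'|>\epsilon).$$

The infimum tends to one. Thus we need only bound $R-R'=\{V(\gamma)-V(\gamma_0)\}/\rho(\gamma)$, where $V=\widetilde\Psi-\widetilde\Psi'$.

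Exchange each pair $O_k,O_k'$ according to an independent fair coin. This leaves the law of $V$ unchanged. Now fix two samples that satisfy (5), and regard only the coins as random. Every sample produced by the exchanges satisfies (5) with $2C_0$. Reversing all the coins turns $V$ into $-V$, so $V$ has mean zero. By (9), (F2) and $\sum_k\Lambda_k^2\le4C_0n$, the hypothesis of (F3) holds with $\sigma^2=C/(nh)$.

Let $r_j=2^jn^{-1/2}$. Each $\gamma\in\Gamma$ satisfies $|\gamma-\gamma_0|\le r_j\le2\rho(\gamma)$ for some $j\ge0$. Hence the expectation over the coins satisfies

$$E\sup_\Gamma\frac{|V(\gamma)-V(\gamma_0)|}{\rho(\gamma)}\le\sum_{j\ge0}\frac C{r_j}\Big(\frac{r_j}{nh}\Big)^{1/2}\le C(nh^2)^{-1/4}\to0.$$

Both samples satisfy (5) with probability tending to one, so the proof is complete. ∎

### A.3. Proof of Theorem 1

We first find the limit of $\phi_{\gamma_0}$. At $\gamma_0$, the functions $m_g$ and $m_a$ are continuous on a compact set, so $e_g$ and $e_a$ tend to zero uniformly. Thus $\bar v\bar w\to S$ in $L^2$.

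The differences $v(O,o')-\bar v(O)$ and $w(O,o')-\bar w(O)$ depend on $O$ only through $T$, while $E(\bar v\mid T)=-e_g$ and $E(\bar w\mid T)=-e_a$. Therefore $|\lambda|\le CL\sup(|e_g|+|e_a|)$. It follows that $\phi_{\gamma_0}$ converges in $L^2$ to $\phi=S(\cdot\,;\gamma_0)$, which has mean zero. Proposition 1 and R6 now give

$$\widehat\Psi(\gamma)=\Psi(\gamma)+P_n\phi+o_p\{\rho(\gamma)\}\quad\text{uniformly on }\Gamma. \tag{10}$$

For any root, (10) and R5 imply $c|\widehat\gamma-\gamma_0|\le O_p(n^{-1/2})+o_p(|\widehat\gamma-\gamma_0|)$. Hence $\widehat\gamma-\gamma_0=O_p(n^{-1/2})$. Substituting (4) in (10) yields

$$A(\widehat\gamma-\gamma_0)=P_n\phi+o_p(n^{-1/2}), \tag{11}$$

and the central limit theorem gives the stated limit.

For existence, take a closed ball in $\Gamma$ centred at $\gamma_0$, with radius $\varepsilon_n\to0$ such that $\sqrt n\,\varepsilon_n\to\infty$. By (4) and (10), $\gamma+A^{-1}\widehat\Psi(\gamma)=\gamma_0+o_p(\varepsilon_n)$ uniformly on this ball. With probability tending to one, the left side is thus a continuous map of the ball into itself. Brouwer's theorem gives a fixed point, which is a zero of $\widehat\Psi$. ∎

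### A.4. Proof of Theorem 2

The limit of $\phi_{\gamma_0}$ in the $\beta$ block was found in Appendix A.3. For the $\alpha$ block at $\gamma_0$, R4 gives $e_b(Z,T)\to0$ almost surely, and $|e_b|\le CL$. So $\bar v\to b-m_b$ in $L^2$. Since $v(O,o')-\bar v(O)=e_b(Z,T)+m_b(Z,T)-b(Z,x')$,

$$\lambda(o')=E\Big\{\frac{K_h(T-t')}{\bar f(T)}\,e_b(Z,T)\Big\}-\int K_h(t-t')\,\frac{f(t)}{\bar f(t)}\,u^*(x',t)\,dt.$$

By Fubini's theorem, the first term has $L^1$ norm at most $CE|e_b|\to0$. The integral converges to $u^*(x',t')$ whenever $f$ is positive and continuous at $t'$, and hence almost surely. Both terms are bounded, so $\lambda\to-u^*$ in $L^2$, and $Pu^*=0$.

Thus (10) holds with $\phi=S^*_{\rm eff}-u^*$. The argument following (10) gives existence, consistency, (11) and the normal limit.

Now let the working models be correct. Then $b(Z,X)=E(s_\alpha\mid Z,X)$ and $s_\beta=g(Z,T)X_r$. The law of $X$ under $p_\gamma$ does not depend on $\gamma$, so R7 gives $E(s\mid X)=0$. Therefore $u^*(X)=E(b\mid X)-E(b\mid T)=0$. Likewise $m_g(T)X_r=0$, and so $m_gm_a=0$. Both blocks can then be written as

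$$S^*_{\rm eff}=E(s\mid Z,X)-E(s\mid Z,T).$$

The nuisance tangent spaces for $\eta_1$, $\eta_2$ and $\eta_3$ consist, respectively, of the square integrable functions of $X$ with mean zero, those of $(Z,T)$ with mean zero given $T$, and those of $O$ with mean zero given $(Z,X)$. The function $S^*_{\rm eff}$ depends only on $(Z,X)$. It has mean zero given $(Z,T)$ and, by (1), given $X$. Hence it is orthogonal to all three spaces. Further,

$$s-S^*_{\rm eff}=E(s\mid Z,T)+\{s-E(s\mid Z,X)\}$$

lies in the sum of the last two. So $S^*_{\rm eff}$ is the efficient score $S_{\rm eff}$, and $E(S_{\rm eff}s^{\rm T})=E(S_{\rm eff}^{\otimes2})=B$.

Finally, (1) holds at $\gamma$ under $p_\gamma$, and $m_a$ and $m_b$ are determined by the unchanged law of $X$. Hence $\int S(o;\gamma)p_\gamma(o)\,do=0$. Since $|S|\le CL$, R7 gives

$$\Psi(\gamma)=-\int S(o;\gamma)\{p_\gamma(o)-p_{\gamma_0}(o)\}\,do=-E\{S(O;\gamma)s^{\rm T}\}(\gamma-\gamma_0)+o(|\gamma-\gamma_0|).$$

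Dominated convergence and (4) show that $A=E(S_{\rm eff}s^{\rm T})=B$. By (11), $\widehat\gamma$ is asymptotically linear with the efficient influence function $B^{-1}S_{\rm eff}$, and is therefore efficient. ∎
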